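\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Active-Set Newton Systems for Monotone Discretizations of Planar Convection-Diffusion Control Can Be Solved in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the saddle point systems generated by the active-set Newton method for convection-diffusion control problems with control, state or mixed bounds. We assume a quasi-uniform planar mesh with $N$ nodes, a lumped mass matrix, and a state matrix that is a nonsingular M-matrix with nonnegative row and column sums. We prove that, for every $\delta>0$, a randomized algorithm solves each Newton system in $O(N^{1+\delta})$ exact arithmetic operations, up to a polylogarithmic factor in the accuracy, the regularization parameter and the conditioning of the data. The bound holds for every active set. The coefficients need no regularity, and the wind may recirculate and dominate the diffusion at the mesh scale. Without planarity, and hence in three dimensions, we obtain the exponent $4/3+\delta$. The proof corrects the Schur complement preconditioner of Porcelli, Simoncini and Tani on a hierarchy of small index sets. It rests on a result of independent interest: after preprocessing, any totally nonnegative matrix can be applied to a vector, to high absolute accuracy, in almost linear time.
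\end{abstract}

\section{The problem}
Our subject is the linear algebra of the control problems
\begin{equation}\label{pb}
\begin{array}{l}
\displaystyle\min_{\rm y,u}\ \frac12\|{\rm y-y_d}\|_{L^2(\Omega)}^2+\frac\nu2\|{\rm u}\|_{L^2(\Omega)}^2\\[3mm]
\mbox{s.t. }\left\{\begin{array}{ll}
-{\rm div}(D\nabla {\rm y})+\beta\cdot\nabla{\rm y}={\rm u}&\mbox{in }\Omega,\\
{\rm y}=0&\mbox{on }\partial\Omega,\\
{\rm a}\le\alpha_u{\rm u}+\alpha_y{\rm y}\le{\rm b}&\mbox{a.e. in }\Omega.
\end{array}\right.
\end{array}
\end{equation}
Here $\nu>0$, the scalar diffusion coefficient $D$ is positive, and the wind $\beta$ is divergence free. The weights $\alpha_u,\alpha_y\ge0$ are scaled so that the larger one equals $1$. The pairs $(\alpha_u,\alpha_y)=(1,0)$, $(0,1)$ and $(\epsilon,1)$ give control, state and mixed constraints, respectively.

After discretization, each step of the active-set Newton method \cite{HIK} requires the solution of a saddle point system. One would like a solver whose cost is close to linear in the number of unknowns, and is insensitive to $\nu$, $\epsilon$, the wind and the active set. With this goal, Porcelli, Simoncini and Tani \cite{PST} introduced a factorized approximation to the Schur complement that incorporates the active set. Their upper eigenvalue bounds are uniform when the active set is empty or full, and when $\nu=\epsilon^2$. In the other cases they depend on the data.

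We show that in two dimensions the goal can be reached, in the sense of asymptotic complexity, for monotone discretizations on quasi-uniform meshes. For every $\delta>0$, each Newton system is solved in $O(N^{1+\delta})$ operations, times a factor that is polylogarithmic in the accuracy, in $\nu$ and in the size of the coefficients. The estimate does not depend on $\epsilon$ or on the active set. It uses no information on the smoothness of the coefficients or on the shape of the streamlines. Theorem~\ref{main} gives the precise statement.

The argument has two parts. The first is algebraic. The error in the factorization of \cite{PST} is governed by a nonnegative matrix $Y$ with bounded row sums. The eigenvalues of $Y^TY$ above a level $t$ are therefore captured by a submatrix of $Y$ of order about $N/t$, which a recursive iteration uses about $\sqrt t$ times. The second part uses planarity. We show that, after almost linear preprocessing, any submatrix of $Y$ of order $n$ can be applied in about $\sqrt{nN}$ operations. Every level then costs about $\sqrt t\,\sqrt{N^2/t}=N$.

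Section~\ref{sec:discrete} states the assumptions and the main theorem, and Section~\ref{sec:overview} discusses earlier work. Section~\ref{sec:schur} contains the algebraic part. Sections~\ref{sec:tn} and~\ref{sec:planar} treat totally nonnegative matrices and planar meshes. The solver is assembled in Section~\ref{sec:solver}, and Section~\ref{sec:concl} concludes. Four auxiliary proofs are deferred to the appendix.

Norms are Euclidean unless indicated, and $\one$ is the vector of all ones. Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. The submatrix of $E$ with rows $R$ and columns $X$ is $E[R,X]$, and $E[R]=E[R,R]$. We write $\Pi_X$ for the coordinate projector onto an index set $X$.

\section{Description of the discrete problem}\label{sec:discrete}

\subsection{The discretization}
Let the discrete state equation be $Ly=Mu$, with $L,M\in\RR^{N\times N}$. We call a square matrix {\em dominant} if its off-diagonal entries are nonpositive and all its row sums and column sums are nonnegative. For a fixed $c_0\ge1$ we use the following assumptions.
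\begin{itemize}
\item[(A1)] $L$ is dominant and nonsingular, with at most $c_0N$ nonzero entries. $M$ is diagonal and positive definite, with $\max M_{ii}\le c_0\min M_{ii}$.
\item[(A2)] The unknowns are the nodes of a graph drawn in the unit square with straight edges that meet only at common endpoints. For $i\ne j$, $L_{ij}=0$ unless $ij$ is an edge. Distinct nodes are at distance at least $h$, edges have length at most $c_0h$, and $h^{-2}\le c_0N$.
\end{itemize}

\begin{example}{\rm
The upwind finite volume scheme on a square grid has $M=h^2I$ and
$$
(Ly)_i=\sum_{j\sim i}\big(D_{ij}+\max\{0,-f_{ij}\}\big)(y_i-y_j),
$$
with $y_j=0$ at boundary nodes. Here $D_{ij}=D_{ji}$ is an average of $D$, and $f_{ij}=-f_{ji}$ is the flux of $\beta$ from cell $i$ to cell $j$. The row sums are nonnegative, and so are the column sums, because $\sum_jf_{ij}=0$. Thus (A1) and (A2) hold for every bounded divergence-free $\beta$ and every $D$ with $0<D_{\min}\le D\le D_{\max}$. Moreover,
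$$
\|L\|\le C(D_{\max}+h\|\beta\|_\infty),\qquad \|L^{-1}\|\le C/(h^2D_{\min}).
$$
For constant coefficients this is the upwind difference scheme used in \cite{PST}.
}\end{example}

The properties of dominant matrices that we need are elementary.

\begin{lemma}\label{lem:dom}
Let $E$ be dominant and nonsingular. Then $E^{-1}\ge0$, all principal minors of $E$ are positive, and
$$
x^TEx\ge \|x\|^2/\big(2\|E\|\,\|E^{-1}\|^2\big).
$$
Principal submatrices and Schur complements of $E$ are dominant and satisfy this inequality with the same constant.
\end{lemma}

\subsection{The Newton equation}
Let $\mathcal A$ be the current active set, let $P_{\mathcal A}$ be the restriction to $\mathcal A$, and put $\Pi=\Pi_{\mathcal A}$. The Newton equation is $Jx=f$, where \cite[Section 2]{PST}
$$
J=\begin{bmatrix}
M&0&L^T&\alpha_yP_{\mathcal A}^T\\
0&\nu M&-M&\alpha_uP_{\mathcal A}^T\\
L&-M&0&0\\
\alpha_yP_{\mathcal A}&\alpha_uP_{\mathcal A}&0&0
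\end{bmatrix}.
$$
Let $\kappa\ge2$ be a known upper bound for $\nu$, $1/\nu$, $\|L\|$, $\|L^{-1}\|$, $\|M\|$ and $\|M^{-1}\|$. For a tolerance $0<\eta\le1/2$, set
$$
\Lambda=\log(N\kappa/\eta).
$$

\begin{theorem}\label{main}
For every $\delta>0$ there are a constant $C=C(\delta,c_0)$ and a randomized algorithm with the following property. Given any active set, any weights $\alpha_u,\alpha_y$ as above and any $f$, it returns, with probability at least $1-\eta$, a vector $x$ such that
$$
\|x-J^{-1}f\|\le\eta\,\|J^{-1}f\|.
$$
The number of exact arithmetic operations, including all preprocessing, is at most
\begin{itemize}
\item[i)] $CN^{1+\delta}\Lambda^C$ under {\rm (A1)} and {\rm (A2)};
\item[ii)] $CN^{4/3+\delta}\Lambda^C$ under {\rm (A1)} alone.
\end{itemize}
\end{theorem}

We adopt some conventions for the proof. Constants $C$ may depend on $\delta$ and $c_0$. A quantity is {\em moderate} if it is at most $e^{C\Lambda}$. A task costs $O^*(w)$ if, for every $\delta>0$, it can be done in $CwN^\delta\Lambda^C$ operations. To {\em apply} a matrix $B$ means to compute $Bx$ with error at most $e^{-C'\Lambda}\|x\|$, where the constant $C'$ may be prescribed in advance. If we can apply a bounded number of matrices of moderate norm, then we can apply their sums and products.

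Inverses are applied by Chebyshev iteration, whose tolerance to inexact products is classical; see, e.g., \cite{GO}.

\begin{lemma}\label{lem:cheb}
Let $A$ and $P$ be symmetric positive definite, and let $A$, $P$ and their inverses have moderate norms. Suppose $\alpha P\preceq A\preceq q\alpha P$, where $\alpha$ and $q\ge2$ are known and $q$ is moderate. Then $A^{-1}$ can be applied with $O(\sqrt q\,\Lambda)$ vector operations and applications of $A$ and $P^{-1}$.
\end{lemma}

\section{Overview of earlier approaches}\label{sec:overview}
Without bounds, the Schur complement approximation of Pearson and Wathen \cite{PW} gives eigenvalues in $[\frac12,1]$ for all $h$, $\nu$ and winds. Liu and Simoncini \cite{LS} study multigrid preconditioning in the convection-dominated regime, also without bounds.

With bounds, the estimates of Herzog and Sachs \cite{HS} are independent of the mesh, but deteriorate for small $\nu$ or $\epsilon$ and for strong convection. Schiela and Ulbrich \cite{SU} weaken the dependence on the critical parameters. Recently, Haaf and Herzog \cite{HH} treated the Newton systems of a proximal method for symmetric state operators. Their spectral bounds are uniform in the mesh and the iterate, but depend on a power of $\nu$.

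The approximation of \cite{PST} has the form $L_1M^{-1}L_1^T$. For control constraints,
\begin{equation}\label{L1}
L_1=\sqrt\nu L+(I-\Pi)M.
\end{equation}
The preconditioned eigenvalues are always at least $\frac12$, and they are at most $3$ for mixed constraints with $\nu=\epsilon^2$. This factor is our starting point.

To our knowledge, the best earlier operation counts that hold for all coefficients and active sets come from nested dissection \cite{George,LRT}. They are $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three. Current fast matrix multiplication lowers the exponents to about $1.19$ and $1.58$. Compressing the dense blocks gives faster solvers when their off-diagonal ranks are small \cite{XCGL}, a property that strong convection can destroy. Saunier et al.\ \cite{Saunier} obtain P\'eclet-robust hierarchical approximations for the state equation by aligning the clusters with the wind. Our decomposition of the domain does not depend on the wind.

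Several ideas used below come from graph algorithms. Recursive preconditioning by sampled matrices of decreasing size is due to Spielman and Teng \cite{ST} and was refined in \cite{KMP}. Spielman and Woo \cite{SW} observed that a trace bound yields an iteration count with exponent $1/3$, and part ii) of Theorem~\ref{main} adapts their observation. Section~\ref{sec:planar} is an analogue for linear systems of the shortest path method of Fakcharoenphol and Rao \cite{FR}, with total nonnegativity in place of the Monge property. That planarity forces total nonnegativity is known from \cite{CIM,Fomin}.

We also use two results of Cohen et al., which we state in our terminology.

\begin{theorem}[{\cite[Theorems 3.16 and 4.1]{Cohen}}]\label{thm:cohen}
Let $E\in\RR^{m\times m}$ be dominant, with $z$ nonzero entries.
\begin{itemize}
\item[i)] Suppose that all row and column sums of $E$ vanish. With probability at least $1-p$, one can find in $\widetilde O(z+m)$ operations a matrix $E'$ of the same kind, with $\widetilde O(m)$ nonzero entries, such that for all $x,y$
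$$
|x^T(E'-E)y|\le\tfrac14(x^TEx)^{1/2}(y^TEy)^{1/2}.
$$
\item[ii)] Suppose that $E$ is nonsingular. With high probability, one can find $x$ with $\|Ex-f\|\le\tau\|f\|$ in $\widetilde O(z+m^{1+o(1)})$ operations.
\end{itemize}
Here $\widetilde O$ hides factors polylogarithmic in $m$, $1/p$, $1/\tau$, the ratio of the nonzero entries in i), and the condition number in ii).
\end{theorem}

In ii) the residual can be checked and the solve repeated. Every randomized step below can thus be given failure probability $e^{-C\Lambda}$, with $C$ as large as we wish. A union bound then gives the probability in Theorem~\ref{main}.

\section{A hierarchy of approximations to the Schur complement}\label{sec:schur}
In this section we assume only (A1). Put
$$
F=\sqrt\nu\,M^{-1/2}LM^{-1/2},\qquad
\gamma_1=\frac{\alpha_y^2\nu}{\alpha_y^2\nu+\alpha_u^2},\qquad \gamma_2=1-\gamma_1.
$$
Eliminating the first, second and fourth block unknowns of $J$ requires only diagonal pivots, and these pivots and their inverses have moderate norms. The remaining matrix is $-\nu^{-1}M^{1/2}HM^{1/2}$, where \cite[Section 4]{PST}
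$$
H=H_0+\sqrt{\gamma_1\gamma_2}\,(F\Pi+\Pi F^T),\qquad
H_0=F(I-\gamma_1\Pi)F^T+(I-\gamma_2\Pi).
$$
It therefore suffices to apply $H^{-1}$. We first reduce all three kinds of constraints to one model matrix.

\begin{proposition}\label{prop:reduce}
Define a diagonal matrix $W$ and a matrix $H_1$ by
$$
\begin{array}{lll}
W=(I-\gamma_2\Pi)^{1/2},&H_1=FF^T+W^2,&\mbox{if }\gamma_1\le\frac12,\\[1mm]
W=(I-\gamma_1\Pi+\kappa^{-6}I)^{-1/2},&H_1=I+FW^{-2}F^T,&\mbox{if }\gamma_1>\frac12.
\end{array}
$$
Then $\frac18H_1\preceq H\preceq2H_1$. In the second case,
\begin{equation}\label{wood}
H_1^{-1}=I-F(F^TF+W^2)^{-1}F^T.
\end{equation}
\end{proposition}

\begin{proof}
For $z=F^Tx$ we have
$$
x^TH_0x=\sum_{i\notin\mathcal A}(z_i^2+x_i^2)+\sum_{i\in\mathcal A}(\gamma_2z_i^2+\gamma_1x_i^2),
\qquad
x^T(H-H_0)x=2\sqrt{\gamma_1\gamma_2}\sum_{i\in\mathcal A}x_iz_i.
$$
Hence $H\preceq2H_0$. Lemma~\ref{lem:dom} gives $x^Tz\ge0$, so that
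$$
\sum_{i\in\mathcal A}x_iz_i\ge-\sum_{i\notin\mathcal A}x_iz_i\ge-\tfrac12x^TH_0x.
$$
Since $2\sqrt{\gamma_1\gamma_2}\le1$, it follows that $H\succeq\frac12H_0$.

In the first case, $H_0\preceq H_1\preceq2H_0$. In the second case, $\|F\|\le\kappa^3$ and $I-\gamma_2\Pi\succeq\frac12I$ give $H_0\preceq H_1\preceq4H_0$. Finally, (\ref{wood}) is the Woodbury formula.
\end{proof}

Our assumptions are invariant under transposition of $L$. We are thus left with the matrix $FF^T+W^2$, where $W\ge0$ is diagonal and has moderate norm. Set
$$
K=\sqrt\nu L+WM,\qquad Y=(F+W)^{-1}W=M^{1/2}(K^{-1}WM)M^{-1/2}.
$$
The matrix $K$ is dominant. Since $x^TKx\ge\sqrt\nu\,x^TLx$, Lemma~\ref{lem:dom} shows that $K^{-1}$ has moderate norm. For control constraints, $K$ is exactly the factor (\ref{L1}).

\begin{proposition}\label{prop:Y}
We have $Y\ge0$ and $Y\one\le\rho\one$, where $\rho=\sqrt{c_0}$. Moreover, the matrix $P=(F+W)(I+YY^T)(F+W)^T$ satisfies
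$$
\tfrac13P\preceq FF^T+W^2\preceq3P.
$$
\end{proposition}

\begin{proof}
From $K^{-1}\ge0$ and $K\one\ge WM\one$ we obtain $K^{-1}WM\one\le\one$. This gives the first claim. Next,
$$
(F+W)^{-1}(FF^T+W^2)(F+W)^{-T}=(I-Y)(I-Y)^T+YY^T.
$$
For any $x$ and $z$, the quantities $\|x-z\|^2+\|z\|^2$ and $\|x\|^2+\|z\|^2$ are within a factor $3$ of each other. Take $z=Y^Tx$.
\end{proof}

\begin{remark}{\rm
For control constraints, the preconditioner of \cite{PST} amounts to dropping the middle factor of $P$. Since $\|Y\|_F^2\le c_0N$, its $j$th largest preconditioned eigenvalue is at most $3(1+c_0N/j)$. Large eigenvalues are therefore few.
}\end{remark}

To treat the middle factor we use
\begin{equation}\label{wood2}
(I+YY^T)^{-1}=I-Y(I+Y^TY)^{-1}Y^T,
\end{equation}
and we approximate $tI+Y^TY$ for a range of shifts $t\ge1$. Compute the column sums $Y^T\one$ once, each with error at most $\frac12$. Let $\mathcal C_t$ be the set of columns whose computed sum exceeds $t$. These sets decrease as $t$ grows. Let $\mathcal R_t$ contain each row index independently with probability $p_t=\min\{1,C\Lambda/t\}$. Define
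$$
G_t^0=tI+\Pi_{\mathcal C_t}Y^TY\Pi_{\mathcal C_t},\qquad
G_t=tI+p_t^{-1}\,\Pi_{\mathcal C_t}Y^T\Pi_{\mathcal R_t}Y\Pi_{\mathcal C_t}.
$$

\begin{proposition}\label{prop:sample}
For $t\ge1$ we have $|\mathcal C_t|\le2\rho N/t$ and
\begin{equation}\label{G0}
c_1^{-1}G_t^0\preceq tI+Y^TY\preceq c_1G_t^0,\qquad c_1=1+4\rho.
\end{equation}
If $t>2\rho N$, then $G_t=G_t^0=tI$. Otherwise, for any prescribed $C'$ and a large enough constant in $p_t$,
$$
\tfrac12G_t^0\preceq G_t\preceq\tfrac32G_t^0,\qquad |\mathcal R_t|\le2Np_t,
$$
except with probability $e^{-C'\Lambda}$.
\end{proposition}

\begin{proof}
The column sums of $Y$ add up to at most $\rho N$, and those in $\mathcal C_t$ exceed $t/2$. This bounds $|\mathcal C_t|$. The matrix $Y'=Y(I-\Pi_{\mathcal C_t})$ has column sums at most $2t$, so
$$
\|Y'\|^2\le\|Y'\|_1\|Y'\|_\infty\le2\rho t.
$$
Thus $\|Yx\|$ and $\|Y\Pi_{\mathcal C_t}x\|$ differ by at most $\sqrt{2\rho t}\,\|x\|$, which gives (\ref{G0}).

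Let $z_i^T$ be the rows of $Y\Pi_{\mathcal C_t}(G_t^0)^{-1/2}$. Then $\|z_i\|^2\le\rho^2/t$ and $\sum z_iz_i^T\preceq I$. With $\xi_i$ the indicator of $i\in\mathcal R_t$,
$$
(G_t^0)^{-1/2}(G_t-G_t^0)(G_t^0)^{-1/2}=\sum_i(\xi_i/p_t-1)z_iz_i^T.
$$
The sum vanishes if $p_t=1$. Otherwise its terms are independent and centered, and their norms and the norm of their total variance are at most $\rho^2/(p_tt)$. By the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}, the sum has norm greater than $\frac12$ with probability at most $2N\exp(-p_tt/(10\rho^2))$. The bound on $|\mathcal R_t|$ is the scalar Chernoff bound.
\end{proof}

Up to diagonal scalings, a product with $G_t$ involves only $K^{-1}[\mathcal R_t,\mathcal C_t]$ and its transpose. The next two sections show how to apply these matrices in far fewer than $N$ operations when $t$ is large.

\section{Fast products with totally nonnegative matrices}\label{sec:tn}
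A matrix is {\em totally nonnegative} if all its minors are nonnegative. For row vectors $v_1,\dots,v_n$ we write
$$
\sigma(v_1,\dots,v_n)=\min_{\|c\|=1}\Big\|\sum_ic_iv_i\Big\|.
$$
The key fact is that, in a tall totally nonnegative matrix, most short runs of consecutive rows are dependent up to an exponentially small error.

\begin{lemma}\label{lem:rows}
Let $T$ be totally nonnegative, with $r$ columns and rows $v_1,v_2,\dots$, and let $k\ge1$. Then at most $8kr$ indices $i>k$ satisfy
\begin{equation}\label{large}
\sigma(v_{i-k},\dots,v_i)>2^{-k}\|v_i\|.
\end{equation}
\end{lemma}

\begin{proof}
If $k\ge r$, the left-hand side vanishes, so let $k<r$. Condition (\ref{large}) is open. By Whitney's density theorem \cite[Chapter 2]{Pinkus}, every totally nonnegative matrix is a limit of matrices with all minors positive. We may therefore assume that all minors $\Delta_{R,X}=\det T[R,X]$ are positive.

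Fix $1\le j\le k$. The $j$-element subsets $X$ of $\{1,\dots,r\}$, listed increasingly and compared componentwise, form a distributive lattice. A cover of $X$ is obtained by increasing one of its elements by $1$. For $R_i=\{i-j+1,\dots,i\}$, define a probability measure on this lattice by
$$
\mu_i(X)=\Delta_{R_i,X}^2\Big/\sum_{X'}\Delta_{R_i,X'}^2.
$$
These measures have two monotonicity properties.

First, if $X'$ covers $X$, the Desnanot--Jacobi identity gives
$$
\Delta_{R_i,X'}\Delta_{R_{i-1},X}-\Delta_{R_i,X}\Delta_{R_{i-1},X'}
=\Delta_{R_i\cup R_{i-1},X\cup X'}\,\Delta_{R_i\cap R_{i-1},X\cap X'}>0,
$$
where the empty minor is $1$. Hence $\mu_i/\mu_{i-1}$ is increasing.

Second, suppose that $X=Z\cup\{c,e\}$ has two covers, obtained by increasing $c$ and $e$, with $c<e$. Then $c+1<e$. Write $[c,e]=\Delta_{R_i,Z\cup\{c,e\}}$. The three-term Pl\"ucker relation gives
$$
[c,e]\,[c+1,e+1]-[c+1,e]\,[c,e+1]=[c,c+1]\,[e,e+1]>0.
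$$
So the inequality $\mu_i(X\wedge X')\mu_i(X\vee X')\ge\mu_i(X)\mu_i(X')$ holds whenever $X$ and $X'$ cover a common element. It then holds for all $X,X'$. To see this, take maximal chains from $X\wedge X'$ to $X$ and to $X'$, and multiply the local inequalities over the grid formed by their joins.

The FKG inequality \cite{FKG} states that increasing functions are nonnegatively correlated under a measure with this property. We apply it to $\mu_{i-1}$, with $\mu_i/\mu_{i-1}$ as one of the two functions. Writing $\mathbb E_i$ for expectation under $\mu_i$, we get $\mathbb E_ig\ge\mathbb E_{i-1}g$ for every increasing $g$.

Let $s(X)$ be the sum of the elements of $X$, and let $\chi$ be the indicator of the set $\{\mu_i>\mu_{i-1}\}$. Since $s$ grows by $1$ along each cover, $g=s-\chi$ is increasing. Therefore
\begin{equation}\label{tv}
\tfrac12\sum_X|\mu_i(X)-\mu_{i-1}(X)|\le\mathbb E_is-\mathbb E_{i-1}s.
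\end{equation}

Because the minors are positive, $\sqrt{\mu_i}$ is the coordinate vector of the normalized exterior product $v_{i-j+1}\wedge\dots\wedge v_i$. Let $\theta_{i,j}$ be the angle between $\sqrt{\mu_i}$ and $\sqrt{\mu_{i-1}}$. Then
$$
\sin^2\theta_{i,j}\le\|\sqrt{\mu_i}-\sqrt{\mu_{i-1}}\|^2\le\sum_X|\mu_i(X)-\mu_{i-1}(X)|.
$$
The range of $s$ has length $j(r-j)$. Summing (\ref{tv}) over $i$ thus gives $\sum_i\sin^2\theta_{i,j}\le2jr$, and so
\begin{equation}\label{angles}
\sum_{i>k}\ \sum_{j=1}^k\sin^2\theta_{i,j}\le k(k+1)r\le2k^2r.
\end{equation}

Now fix $i>k$. Let $d_j$ be the distance from $v_i$ to the span of $v_{i-j},\dots,v_{i-1}$, with $d_0=\|v_i\|$. Project $v_i$ and $v_{i-j}$ onto the orthogonal complement of $v_{i-j+1},\dots,v_{i-1}$. The first projection has length $d_{j-1}$, and the lines through the two projections meet at the angle $\theta_{i,j}$. Hence $d_j=d_{j-1}\sin\theta_{i,j}$.

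Since $d_k\ge\sigma(v_{i-k},\dots,v_i)$, condition (\ref{large}) implies $\prod_j\sin^2\theta_{i,j}>4^{-k}$. The inequality of arithmetic and geometric means then gives $\sum_j\sin^2\theta_{i,j}>k/4$. By (\ref{angles}), this happens for at most $8kr$ indices.
\end{proof}

The lemma leads to a compression scheme. We allow the input to be perturbed, because the matrices in the next section are known only approximately.

\begin{theorem}\label{thm:tn}
For every $\delta>0$ there is a constant $C$ such that the following holds. Let $T$ be totally nonnegative, with at most $m$ rows and columns and with entries in $[0,1]$. Let $0<\tau\le\frac12$, and let $\widetilde T$ be given with $|\widetilde T_{ij}-T_{ij}|\le\tau$. In $Cm^{2+\delta}\log^C(2/\tau)$ operations one can construct a representation of a matrix $\widehat T$ such that
$$
|\widehat T_{ij}-T_{ij}|\le Cm\tau,
$$
and such that each product $\widehat Tx$ takes at most $Cm^{1+\delta}\log^C(2/\tau)$ operations.
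\end{theorem}

\begin{proof}
Let $\ell_0=\lceil6/\delta\rceil$, $q=\max\{2,\lceil m^{1/\ell_0}\rceil\}$ and $k=\lceil\log_2(2/\tau)\rceil$. Pad $T$ and $\widetilde T$ with zeros to order $q^{\ell_0}\le2^{\ell_0}m$. We give a recursive construction for matrices of order $n=q^\ell$. For $\ell=0$ we keep the single entry of $\widetilde T$.

For $\ell\ge1$, put $r=n/q$ and $\theta=4n\tau$. Split $\widetilde T$ into $q$ panels of $r$ consecutive columns, and split each panel into $r$ blocks of $q$ consecutive rows.

{\em Selecting rows.} In each block we select a set $R$ of rows by a local maximum volume search, as in \cite{GE}. Let ${\rm vol}(R)$ be the square root of the Gram determinant of these rows, and put $\Phi(R)={\rm vol}(R)\,\theta^{-|R|}$. Start from $R=\emptyset$, where $\Phi=1$. Add, delete or exchange one row as long as this more than doubles $\Phi$. Since $\Phi\le\tau^{-q}$, there are at most $kq$ moves. Including the Gram matrix of the block, the search costs $O(q^2r+kq^6)$. At termination:
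\begin{itemize}
\item every other row of the block is within $2\theta$ of the span of $R$, since no addition is accepted;
\item the coefficients of its projection onto that span are at most $2$ in modulus, since no exchange is accepted;
\item every row in $R$ is at distance at least $\theta/2$ from the span of the others, since no deletion is accepted.
\end{itemize}
By the first two properties, a panel equals $E\widetilde T_{\rm sel}$ up to an entrywise error $2\theta$. Here $\widetilde T_{\rm sel}$ consists of all selected rows of the panel, in their original order. Each row of $E$ has at most $q$ nonzero entries, all at most $2$ in modulus.

{\em Counting the selected rows.} By the third property, the inverse Gram matrix of a nonempty $R$ has trace at most $4q/\theta^2$. The selected rows of a block therefore have $\sigma\ge\theta/(2\sqrt q)\ge2\sqrt n\,\tau$. The perturbation of the block has norm at most $\sqrt n\,\tau$. So the corresponding rows of the panel of $T$, and any subset of them, have $\sigma\ge\sqrt n\,\tau>2^{-k}\sqrt n$.

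Apply Lemma~\ref{lem:rows} to the exact matrix $T_{\rm sel}$, which is totally nonnegative and has rows of norm at most $\sqrt n$. Apart from the first $k$ in each block, all selected rows satisfy (\ref{large}). Hence the panel has at most $kr+8kr=9kr$ selected rows.

{\em Recursion.} Split $\widetilde T_{\rm sel}$ into at most $9k$ matrices of order $r$, padding the last one. Each is entrywise within $\tau$ of a totally nonnegative matrix, and we treat it recursively. Let $e_\ell$ be the entrywise error with respect to $\widetilde T$, let $w_\ell$ be the cost of a product, and let $c_\ell$ be the cost of the construction. Then
\begin{gather*}
e_\ell\le8n\tau+2q\,e_{\ell-1},\qquad w_\ell\le Cq^2n+9kq\,w_{\ell-1},\\
c_\ell\le Cn(q^2r+kq^6)+9kq\,c_{\ell-1}.
\end{gather*}
Consequently $e_\ell\le2^{\ell+3}n\tau$, $w_\ell\le Cq^2(9k)^\ell n$ and $c_\ell\le Cq^6(9k)^\ell n^2$. Taking $\ell=\ell_0$ proves the theorem.
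\end{proof}

\section{Solves with sparse data on planar meshes}\label{sec:planar}
We now assume (A1) and (A2), and perform nested dissection on $K$. Enclose the mesh in a square of side $2$ and subdivide it as a quadtree, until the sides lie in $(h/2,h]$. Translate the tree so that no node lies on a side of a square. There are $O(\log N)$ levels.

We use the same letter $Q$ for a square and for the set of its nodes. Let $\partial Q$ consist of the nodes of $Q$ that have a neighbor outside $Q$, and put $Q^\circ=Q\setminus\partial Q$. By (A2), a square on level $l$ has
$$
|\partial Q|\le Cm_l,\qquad m_l=2^{-l}\sqrt N.
$$
Eliminating $Q^\circ$ subtracts from $K[\partial Q]$ the matrix
$$
U_Q=K[\partial Q,Q^\circ]\,K[Q^\circ]^{-1}K[Q^\circ,\partial Q].
$$
For each node of $\partial Q$, choose one edge that leaves $Q$. Order $\partial Q$ by the points where these edges cross the perimeter, counterclockwise from a corner. The next lemma is a form of the results of \cite{CIM,Fomin}; the appendix gives a short proof.

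\begin{lemma}\label{lem:planar}
Let $R$ and $X$ be disjoint intervals of the ordered set $\partial Q$. Then $U_Q[R,X]$, with its columns in reverse order, is totally nonnegative.
\end{lemma}

Together with Theorem~\ref{thm:tn}, this gives fast products with $U_Q$. We also need fast solves with the dense pivot blocks. The following consequence of Theorem~\ref{thm:cohen} provides them.

\begin{lemma}\label{lem:pivot}
Let $S$ be dominant and of order $m\le N$, with $S$ and $S^{-1}$ of moderate norm. Let $\log(1/\tau)=O(\Lambda^2)$ and $\tau\le e^{-C\Lambda}$, with $C$ large enough. Suppose that the entries of $S$ are known within $\tau$, and that products with some $\widehat S$ satisfying $\|\widehat S-S\|\le\tau$ cost $O^*(m)$. After $O^*(m^2)$ preprocessing, each $S^{-1}f$ can be computed in $O^*(m)$ operations, with error at most a moderate multiple of $\tau\|f\|$.
\end{lemma}

\begin{proposition}\label{prop:sparse}
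Assume {\rm (A1)} and {\rm (A2)}. After $O^*(N)$ preprocessing, any submatrix of $K^{-1}$ or $K^{-T}$ with at most $n$ rows and $n$ columns can be applied in $O^*(\sqrt{nN})$ operations.
\end{proposition}

\begin{proof}
It suffices to treat $K$. For a square $Q$ with children $Q_i$, let $\Gamma=\Gamma_Q=Q^\circ\setminus\bigcup_iQ_i^\circ$, so that $\Gamma\cup\partial Q=\bigcup_i\partial Q_i$. For a leaf, let $\Gamma_Q=Q^\circ$. The sets $\Gamma_Q$ partition the nodes.

The Schur complement of $K[Q]$ on $\Gamma\cup\partial Q$ is
\begin{equation}\label{front}
S_Q=K[\Gamma\cup\partial Q]-{\rm blkdiag}_i(U_{Q_i}),
\end{equation}
where the last term is absent for a leaf. Eliminating $\Gamma$ as well, we find
\begin{equation}\label{update}
U_Q=K[\partial Q]-S_Q[\partial Q]+S_Q[\partial Q,\Gamma]\,S_Q[\Gamma]^{-1}S_Q[\Gamma,\partial Q].
\end{equation}
By Lemma~\ref{lem:dom}, $S_Q[\Gamma]$ is dominant. The same lemma bounds the norms of $U_Q$, $S_Q$ and $S_Q[\Gamma]^{-1}$ by one moderate quantity for all $Q$.

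{\em Preprocessing.} The leaves have boundedly many nodes and are treated exactly. Let $Q$ be on level $l$, and suppose that the entries of the $U_{Q_i}$ are known within $\tau$. Bisect each ordered set $\partial Q_i$ recursively. This splits $U_{Q_i}$ into its diagonal and blocks of the type in Lemma~\ref{lem:planar}. The orders of these blocks add up to $O(m_l\log N)$.

Scale the blocks by the moderate bound above and compress them by Theorem~\ref{thm:tn}. In view of (\ref{front}), after $O^*(m_l^2)$ operations we can multiply by an approximation of $S_Q$ at cost $O^*(m_l)$. Lemma~\ref{lem:pivot} gives solves with $S_Q[\Gamma]$ at the same cost. We then evaluate (\ref{update}) column by column, in $O^*(m_l^2)$ operations.

All errors in these steps are at most $e^{C\Lambda}\tau$, with $C$ independent of $Q$ and $\tau$. There are $O(\log N)=O(\Lambda)$ levels. If we start from the tolerance $e^{-C'\Lambda^2}$ at the leaves, with $C'$ large, all errors stay below $e^{-C'\Lambda^2/2}$. The logarithms of all tolerances are $O(\Lambda^2)$, and the total cost is
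$$
\sum_l4^l\,O^*(m_l^2)=O^*(N).
$$

{\em Solution.} Block elimination for $Kx=f$ consists of two sweeps. Going from the leaves to the root, set
$$
f[\partial Q]\leftarrow f[\partial Q]-S_Q[\partial Q,\Gamma]\,S_Q[\Gamma]^{-1}f[\Gamma].
$$
Going from the root to the leaves, set
$$
x[\Gamma]=S_Q[\Gamma]^{-1}\big(f[\Gamma]-S_Q[\Gamma,\partial Q]\,x[\partial Q]\big).
$$
Each level amplifies errors by a moderate factor, and a larger $C'$ absorbs the total amplification.

The first sweep does nothing on a square that misses the original support of $f$. In the second sweep, $x[\partial Q]$ is computed at the ancestors of $Q$, so we need only the squares that contain a requested component of $x$. Each sweep thus visits at most $\min\{4^l,n\}\le2^l\sqrt n$ squares on level $l$. The cost is
$$
\sum_l2^l\sqrt n\;O^*(m_l)=O^*(\sqrt{nN}).
$$
\end{proof}

\section{The solver for the active-set Newton equation}\label{sec:solver}
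We can now combine the hierarchy of Section~\ref{sec:schur} with the sparse solves.

\begin{proposition}\label{prop:core}
Let $W\ge0$ be any diagonal matrix of moderate norm. Then $(FF^T+W^2)^{-1}$ and $(F^TF+W^2)^{-1}$ can be applied at cost $O^*(N)$ under {\rm (A1)} and {\rm (A2)}, and at cost $O^*(N^{4/3})$ under {\rm (A1)}.
\end{proposition}

\begin{proof}
By transposition, it is enough to treat the first matrix. Theorem~\ref{thm:cohen} ii) lets us apply $(F+W)^{-1}$, $Y$ and their transposes at cost $O^*(N)$. By Proposition~\ref{prop:Y}, Lemma~\ref{lem:cheb} and (\ref{wood2}), it remains to apply $(I+Y^TY)^{-1}$.

Assume (A2) first. Fix $\delta>0$, and put $q=\max\{2,N^\delta\}$ and $t_l=q^l$. Let $l_0$ be the first index with $t_{l_0}>2\rho N$. Then $l_0$ is bounded in terms of $\delta$ and $c_0$. Draw the sets $\mathcal R_{t_l}$ for $l<l_0$. Proposition~\ref{prop:sample} gives
$$
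C^{-1}G_{t_l}\preceq G_{t_{l+1}}\preceq Cq\,G_{t_l}.
$$
Both matrices leave the space of vectors supported in $\mathcal C_{t_l}$ invariant, because $\mathcal C_{t_{l+1}}\subset\mathcal C_{t_l}$. Outside $\mathcal C_{t_{l+1}}$, the matrix $G_{t_{l+1}}$ is a multiple of the identity.

Let $w_l$ be the cost of applying $G_{t_l}[\mathcal C_{t_l}]^{-1}$, so that $w_{l_0}=0$. The sets $\mathcal R_{t_l}$ and $\mathcal C_{t_l}$ have $O(\Lambda N/t_l)$ elements. By Proposition~\ref{prop:sparse}, a product with $G_{t_l}[\mathcal C_{t_l}]$ therefore costs $O^*(Nq^{-l/2})$. This bound also covers the vector operations. Lemma~\ref{lem:cheb}, with preconditioner $G_{t_{l+1}}[\mathcal C_{t_l}]$, yields
$$
w_l\le C\sqrt q\,\Lambda\,\big(w_{l+1}+O^*(Nq^{-l/2})\big).
$$
The depth is bounded, so all required accuracies remain of the form $e^{-C\Lambda}$. Unrolling the recursion,
$$
w_0\le\sum_{l<l_0}(C\Lambda)^{l+1}\sqrt q\;O^*(N).
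$$
As $\delta$ is arbitrary, $w_0=O^*(N)$. Finally, $G_1$ and $I+Y^TY$ are spectrally equivalent with constant factors. One more use of Lemma~\ref{lem:cheb} proves the first bound.

Without (A2), take the single shift $t=N^{2/3}$. The block $G_t^0[\mathcal C_t]$ has order $O(N^{1/3})$. We form it with $O(N^{1/3})$ applications of $Y$ and $Y^T$, and invert it in $O(N)$ operations. By (\ref{G0}),
$$
(c_1t)^{-1}G_t^0\preceq I+Y^TY\preceq c_1G_t^0.
$$
Lemma~\ref{lem:cheb} then requires $O(N^{1/3}\Lambda)$ steps, each of cost $O^*(N)$.
\end{proof}

\medskip
{\em Proof of Theorem~\ref{main}.}
Proposition~\ref{prop:core} and (\ref{wood}) allow us to apply $H_1^{-1}$ within the stated cost. Since $H_1\succeq FF^T$ or $H_1\succeq I$, the matrices $H$, $H_1$ and their inverses have moderate norms. By Proposition~\ref{prop:reduce} and Lemma~\ref{lem:cheb}, we can apply $H^{-1}$ with $O(\Lambda)$ applications of $H_1^{-1}$ and products with $H$. Each product with $H$ costs $O(N)$.

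The block elimination at the start of Section~\ref{sec:schur} now gives $x$ with $\|x-J^{-1}f\|\le e^{-C'\Lambda}\|f\|$, for any prescribed $C'$. The relative error bound follows because $\|f\|\le\|J\|\,\|J^{-1}f\|$ and $\|J\|$ is moderate.
\endproof

\section{Conclusions}\label{sec:concl}
For dominant state matrices on quasi-uniform planar meshes, every active-set Newton system of (\ref{pb}) can be solved in almost linear time. The regularization parameter and the coefficients enter only through a power of a logarithm, and the active set and $\epsilon$ do not enter the bound. The solver keeps a factor of the type introduced in \cite{PST} and corrects the eigenvalues that this factor leaves large. The only structure it uses is the maximum principle and the geometry of the mesh.

The result is a complexity bound in exact arithmetic. The powers of $\Lambda$ are large, and we have not tested the method numerically. We do not bound the number of Newton steps. In three dimensions we reach only the exponent $4/3+\delta$, because Lemma~\ref{lem:planar} depends on planarity. Whether almost linear time is possible there for arbitrary winds remains open.

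\section*{Appendix}

{\em Proof of Lemma~\ref{lem:dom}.}
Let $r_i$ and $c_i$ be the row and column sums of $E$. Then
$$
2x^TEx=\sum_{i\ne j}|E_{ij}|(x_i-x_j)^2+\sum_i(r_i+c_i)x_i^2.
$$
Since $(Ex)_i=\sum_{j\ne i}|E_{ij}|(x_i-x_j)+r_ix_i$, the Cauchy--Schwarz inequality gives
$$
(Ex)_i^2\le E_{ii}\Big(\sum_{j\ne i}|E_{ij}|(x_i-x_j)^2+r_ix_i^2\Big).
$$
Summing over $i$, we get $\|Ex\|^2\le2\|E\|\,x^TEx$, and the lower bound follows. A matrix with nonpositive off-diagonal entries and positive definite symmetric part is a nonsingular M-matrix. It therefore has a nonnegative inverse and positive principal minors.

The claims on principal submatrices are immediate. Eliminating the first unknown keeps the off-diagonal entries nonpositive and replaces $r_i$ by $r_i-E_{i1}r_1/E_{11}\ge0$. The same holds for columns, so Schur complements are dominant by induction. Finally, if $S$ is a Schur complement, then $x^TSx=\tilde x^TE\tilde x$, where $\tilde x$ extends $x$ so that $E\tilde x$ vanishes at the eliminated indices. Since $\|\tilde x\|\ge\|x\|$, the lower bound carries over.
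\endproof

\medskip
{\em Proof of Lemma~\ref{lem:cheb}.}
Let $Z$ be the image of $P^{-1}A$ under the affine map that takes $[\alpha,q\alpha]$ to $[-1,1]$. It is a self-adjoint contraction in the $P$-inner product. Truncating the Chebyshev series of the reciprocal after $O(\sqrt q\,\Lambda)$ terms approximates $A^{-1}f$, to the prescribed accuracy, by $\sum_jc_jT_j(Z)P^{-1}f$. The coefficients $c_j$ are moderate.

Compute the vectors $T_j(Z)P^{-1}f$ by the three-term recurrence. An error made at step $i$ reaches step $j$ multiplied by $U_{j-i}(Z)$, where $U_n$ is the Chebyshev polynomial of the second kind. The $P$-norm of this matrix is at most $j-i+1$. The total amplification in the Euclidean norm is therefore moderate. It is compensated by prescribing a larger constant $C'$ for the applications of $A$ and $P^{-1}$.
\endproof

\medskip
{\em Proof of Lemma~\ref{lem:planar}.}
Take $R'=(x_1,\dots,x_p)$ increasing in $R$, and $X'=(z_1,\dots,z_p)$ decreasing in $X$. Then
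$$
\det\begin{bmatrix}0&K[R',Q^\circ]\\K[Q^\circ,X']&K[Q^\circ]\end{bmatrix}
=(-1)^p\det K[Q^\circ]\,\det U_Q[R',X'].
$$
Expand the left-hand side over permutations. A nonzero term consists of a family $\mathcal P$ of vertex-disjoint paths through $Q^\circ$, leading from $x_i$ to $z_{\pi(i)}$ for some permutation $\pi$, together with a permutation of the unused nodes of $Q^\circ$.

If the paths have $n$ inner nodes in total, they contribute the permutation sign $(-1)^n{\rm sgn}\,\pi$ and $n+p$ negative entries of $K$. Summing over the permutations of the unused nodes gives
$$
\det U_Q[R',X']=\sum_{\mathcal P}{\rm sgn}\,\pi\;
\frac{\det K[Q^\circ\setminus\mathcal P]}{\det K[Q^\circ]}\prod_{ij\in\mathcal P}|K_{ij}|.
$$
The principal minors are positive by Lemma~\ref{lem:dom}.

Extend each path to the perimeter along the edges chosen for its two endpoints. By (A2) and the convexity of the square, we obtain disjoint arcs in the square. Their endpoints lie on the perimeter in the cyclic order $x_1,\dots,x_p,z_p,\dots,z_1$. The Jordan curve theorem forces $\pi$ to be the identity, so the minor is nonnegative.
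\endproof

\medskip
{\em Proof of Lemma~\ref{lem:pivot}.}
Add $\tau$ to each known entry, round upward to a multiple of $\tau$, and replace positive off-diagonal entries by zero. The resulting matrix $S'$ satisfies $S_{ij}\le S'_{ij}\le S_{ij}+3\tau$, so it is dominant. Let $B$ be its symmetric part. By Lemma~\ref{lem:dom} and the smallness of $\tau$, the matrix $B$ is positive definite, and $B$ and $B^{-1}$ have moderate norms.

Border $S'$ with one row and one column so that all row and column sums vanish. The bordered matrix is dominant, and its nonzero entries are at least $\tau$ in modulus. Use Theorem~\ref{thm:cohen} i) on it and delete the border. In $O^*(m^2)$ operations we obtain a dominant matrix $P$ with $O^*(m)$ nonzero entries and
$$
\|B^{-1/2}(P-S')B^{-1/2}\|\le\tfrac14.
$$
Then $x^TPx\ge\frac34x^TBx$, so that $\|B^{1/2}P^{-1}B^{1/2}\|\le\frac43$. Hence $I-P^{-1}S'$ has $B$-norm at most $\frac13$. Since $\|\widehat S-S'\|\le(3m+1)\tau$, the matrix $I-P^{-1}\widehat S$ has $B$-norm at most $\frac12$.

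Starting from $x=0$, perform $O(\log(1/\tau))$ steps of
$$
x\leftarrow x+P^{-1}(f-\widehat Sx),
$$
solving with $P$ to relative residual $\tau$ by Theorem~\ref{thm:cohen} ii). Each step costs $O^*(m)$. As the iteration contracts, the result is within a moderate multiple of $\tau\|f\|$ of $\widehat S^{-1}f$, and therefore of $S^{-1}f$.
\endproof

\end{document}
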